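\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,a4wide}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\bal}{\operatorname{bal}}
\newcommand{\dto}{\rightsquigarrow}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\1}{\bm{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
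\allowdisplaybreaks

\title{Efficient Estimation of Tail Processes of Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extremes of a nonnegative, regularly varying Markov chain are described by a multiplicative random walk. The law of its increments can be estimated forward or backward in time, and it has been an open question how best to combine the two. We show that no mixture of these estimators is efficient if the walk can move both up and down, and that the loss can be arbitrarily large. A new estimator also uses the levels from which the chain crosses the threshold and at which it lands on its way back. It needs no tuning parameter besides the threshold and satisfies a functional central limit theorem, whether the tail index is known or not. Convolution and local asymptotic minimax theorems show that it is optimal among all estimators based on the full sample.
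\end{abstract}

\section{Introduction}

The damage done by an extreme event often depends on how long it lasts. For a stationary, heavy-tailed time series, the course of such an episode is described by the tail process of \citet{BS09}. Only the few observations near a high threshold can be used to estimate this process, so it matters whether an estimator extracts all the information they contain.

For Markov chains, the tail process is typically a multiplicative random walk \citep{Smith92,JS14}. \citet{DSW15} proposed a forward and a backward estimator of its increment distribution, the second one being based on the time-change formula. Their main theorem states the joint asymptotic normality of the two. They suggested mixing the estimators with heuristic weights and left the choice of optimal weights open.

\citet{DDSW18} extended the limit theory to higher lags and to non-Markovian series, and \citet{DK20} to random thresholds. \citet{DJN21} introduced a third estimator, based on a projection, and showed by an example that none of the three has uniformly smallest variance. To our knowledge, neither a lower bound for the Markov problem nor an optimal estimator has been published.

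We provide both, for nonnegative series as in the main theorem of \citet{DSW15}. Our estimator covers the laws of the spectral tail process at any finite number of positive lags, together with the tail index (Theorem~\ref{thm:main}). At lag one, its asymptotic variance never exceeds that of a mixture of the forward and backward estimators. It is strictly smaller than that of the best mixture if the walk moves in both directions (Theorem~\ref{thm:compare}). At every Markov chain satisfying our conditions, no estimator has a smaller local asymptotic maximal risk (Theorem~\ref{thm:lower}). The price is a bias condition involving more test functions than the one of \citet{DSW15}.

Several ingredients are borrowed. The limit theory follows the blocking method of \citet{DR10}. Efficiency of empirical estimators for Markov chains was studied by \citet{GW95}, and their correction by optimal control variates in constrained models by \citet{MSW01} and \citet{PPSW04}. \citet{Sueishi26} constructs stationary local alternatives for finitely many moment restrictions. These papers concern the rate $n^{1/2}$. For independent extremes, local experiments were used by \citet{Drees01}, and constraints on the angular measure by \citet{ES09}. Two difficulties are specific to the present problem. First, there are infinitely many control variates, and we have to prove that the optimal one is regular enough to be estimated without smoothing. Second, the local alternatives must be stationary, regularly varying Markov chains, although we assume neither a drift condition nor a spectral gap.

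Section~\ref{sec:tail} describes the limit law of two consecutive observations. The estimator is constructed in Section~\ref{sec:estim}, and the main results are stated in Section~\ref{sec:asym}. Examples follow in Section~\ref{sec:examples}. Section~\ref{sec:appendix} contains a criterion for the bias condition and the proofs.

We write $\dto$ for weak convergence, $x^\pm=\max(\pm x,0)$, $m(f)=\int f\,\diff m$ and $\E[Y;B]=\E[Y\1(B)]$. Convergence of processes is understood as in \citet{vdVW96}, with outer probabilities where needed. The constant $C$ may change from line to line.

\section{Tail processes and consecutive pairs}
\label{sec:tail}

Throughout, $(X_i)_{i\in\ZZ}$ is nonnegative, strictly stationary and regularly varying with index $\alpha>0$. Thus, given $X_0>u$, the finite-dimensional distributions of $(X_i/u)_i$ converge as $u\to\infty$ to those of $(Y_0\Theta_i)_i$, where $Y_0$ is Pareto($\alpha$) and independent of the spectral tail process $(\Theta_i)_i$. We assume that the latter is a \emph{Markov spectral tail chain}:
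\[
 \Theta_0=1,\qquad \Theta_j=A_1\cdots A_j,\qquad \Theta_{-j}=A_{-1}\cdots A_{-j},\qquad j\ge1,
\]
with independent nonnegative factors, $A_{\pm j}$ being distributed as $A_{\pm1}$. Let $F_j$ be the cdf of $\Theta_j$, and put $F=F_1$ and $\bar F=1-F$. The variables $\xi=\log A_1$ and $\xi^*=\log A_{-1}$ take values in $[-\infty,\infty)$. By the time-change formula \citep[Theorem~3.1]{BS09}, for measurable $g\ge0$,
\begin{equation}\label{eq:tc}
 \E[g(\xi^*);\,\xi^*>-\infty]=\E[e^{\alpha\xi}g(-\xi);\,\xi>-\infty].
\end{equation}

We describe a pair $(y_0,y_1)\in[0,\infty)^2\setminus\{(0,0)\}$ by
\[
 s=\log y_0,\qquad t=\log y_1,\qquad r=\max(s,t),\qquad z=t-s.
\]
The point $(r,z)$ ranges over $\EE=\RR\times[-\infty,\infty]$, and $s=r-z^+$, $t=r-z^-$. Functions specified on $\EE_+=\{r>0\}$ are extended by zero, also to the pair $(0,0)$, for which we set $r=-\infty$.

Let $H$ be the measure that agrees with the law of $\xi$ on $[-\infty,0]$ and with the law of $-\xi^*$ on $(0,\infty]$. With $w_0(z)=e^{-\alpha z^+}$ and $w_1(z)=e^{-\alpha z^-}$, formula \eqref{eq:tc} says that
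\begin{equation}\label{eq:H}
 \xi\text{ has law }w_0H,\qquad -\xi^*\text{ has law }w_1H.
\end{equation}
Given thresholds $u_n\to\infty$, put $v_n=\Prob[X_0>u_n]$ and $k_n=nv_n$. Let $s_i$, $t_i$ and $\zeta_i=(r_i,z_i)$ be the coordinates of $(X_i,X_{i+1})/u_n$. On $\EE_+$, the measures $\mu_n=v_n^{-1}\Prob[\zeta_0\in\cdot\,]$ converge weakly to
\begin{equation}\label{eq:mu}
 \mu(\diff r,\diff z)=\nu(\diff r)\,H(\diff z),\qquad \nu(\diff r)=\alpha e^{-\alpha r}\,\diff r .
\end{equation}
We regard $\nu$ as a measure on $\RR$ and $\mu$ as a measure on all of $\EE$.

Call $\vartheta=(\alpha,H)$ \emph{admissible} if $\alpha>0$, $H(w_0)=H(w_1)=1$ and $H\neq\delta_0$. Then $1\le H(1)\le2$. Every admissible parameter defines $\xi$, $\xi^*$ and $\mu=\mu_\vartheta$ through \eqref{eq:H} and \eqref{eq:mu}, and \eqref{eq:tc} holds. Since $\E[e^{\alpha\xi}]\le1$ and $\E[e^{\alpha\xi^*}]\le1$, Jensen's inequality gives
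\[
 \rho_\gamma:=\max\bigl(\E[e^{\gamma\xi}],\E[e^{\gamma\xi^*}]\bigr)<1,\qquad 0<\gamma<\alpha .
\]
We write $\rho=\rho_{\alpha/2}=H(\sqrt{w_0w_1})$. Convergence of parameters means convergence of $\alpha$ and weak convergence of $H$ on $[-\infty,\infty]$. Both $\rho$ and $\rho_\gamma$ are continuous in $\vartheta$.

A finite measure $H'$ that is not a multiple of $\delta_0$ can be made admissible as follows. With $a_j=H'(w_j)$, put
\[
 \bal(\alpha,H')=\Bigl(\alpha,\ \frac{H'+(a_1-a_0)^+\delta_{-\infty}+(a_0-a_1)^+\delta_{\infty}}{\max(a_0,a_1)}\Bigr).
\]

\section{Estimating the spectral tail chain}
\label{sec:estim}

We observe $X_0,\ldots,X_n$. Sums over $i$ run from $0$ to $n-1$ unless stated otherwise, and $\hat k_n=\sum_i\1(s_i>0)$. Fix a maximal lag $d\ge1$ and $x_0>0$. The target is $\kappa=(\kappa_\iota)_{\iota\in I}$, where
\[
 I=\{0\}\cup\bigl(\{1,\ldots,d\}\times[x_0,\infty)\bigr),\qquad \kappa_0=\alpha,\qquad \kappa_{j,x}=F_j(x).
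\]
The cases of known and unknown $\alpha$ are treated together.

Up to a boundary term, the forward and backward estimators of \citet{DSW15} are
\[
 \hat F_n^{\rm f}(x)=\frac1{\hat k_n}\sum_i\1(z_i\le\log x,\,s_i>0),\qquad
 \hat F_n^{\rm b}(x)=1-\frac1{\hat k_n}\sum_ie^{-\alpha z_i}\1(z_i>\log x,\,t_i>0).
\]
An unknown $\alpha$ is replaced with the Hill estimator $\hat k_n/\sum_is_i^+$.

Our starting point is a \emph{pooled estimator}, which uses all pairs containing an exceedance. Let $\tilde\alpha_n=\sum_i\1(r_i>0)/\sum_ir_i^+$, or $\tilde\alpha_n=\alpha$ if $\alpha$ is known. Let $\tilde H_n=\sum_i\1(r_i>0)\delta_{z_i}$, and let $\tilde G_n$ be the probability measure proportional to $e^{-\tilde\alpha_nz^+}\tilde H_n(\diff z)$. It estimates the law $G$ of $\xi$. Put
\[
 \tilde\kappa_{n,0}=\tilde\alpha_n,\qquad \tilde\kappa_{n,j,x}=\tilde G_n^{*j}([-\infty,\log x]),\qquad \hat\vartheta_n=\bal(\tilde\alpha_n,\tilde H_n).
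\]
Estimators may be given any value on the event, of probability tending to zero, that they are undefined. The influence functions of $\tilde\kappa_n$ turn out to be, on $\EE_+$,
\begin{equation}\label{eq:f}
 f_0=\frac{\alpha^2(1/\alpha-r)}{H(1)},\qquad f_{j,x}=w_0\,p_{j,x}-\E[\xi^+p_{j,x}(\xi)]\,f_0,
\end{equation}
where $p_{j,x}(z)=j\{F_{j-1}(xe^{-z})-F_j(x)\}$. If $\alpha$ is known, we set $f_0=0$ instead.

The functions $f_\iota$ belong to the space $\cS$ of functions $h(z)+\tau r$ on $\EE_+$ with $h\in L^2(H)$ and $\tau\in\RR$, where $\tau=0$ if $\alpha$ is known. Let $\cN$ be the space of functions in $L^2(\mu)$ that vanish off $\EE_+$ and are orthogonal to $\cS$. These are the available control variates: their $\mu_\vartheta$-integrals remain zero, to first order, when $\vartheta$ varies. Put $\Pi U(z)=\int_0^\infty U(r,z)\,\nu(\diff r)$. The orthogonal projection $N$ of $L^2(\mu)$ onto $\cN$ is
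\begin{equation}\label{eq:N}
 NU=U-\Pi U-f_0\int_{\EE_+}(1/\alpha-r)\,U\,\diff\mu\qquad\text{on }\EE_+ .
\end{equation}

To choose among the control variates, we need their asymptotic covariances. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$ or $L^2(\nu)$. Define isometries $J_0,J_1:L^2(\nu)\to L^2(\mu)$ by $J_0V=V(s)$ and $J_1V=V(t)$, with $V(-\infty)=0$, and let $K=J_0^*J_1$. Explicitly,
\begin{align*}
 J_0^*\phi(s)&=\E[\phi(s+\xi^+,\xi)], & KV(s)&=\E[V(s+\xi)],\\
 J_1^*\phi(t)&=\E[\phi(t+(\xi^*)^+,-\xi^*)], & K^*V(t)&=\E[V(t+\xi^*)].
\end{align*}
A shift by $y$ has norm $e^{\alpha y/2}$ on $L^2(\nu)$, so $\|K\|\le\rho<1$. We may therefore define the \emph{forward and backward potentials} of $\phi\in L^2(\mu)$, and a bounded self-adjoint operator $\Gamma=\Gamma_\vartheta$, by
\begin{equation}\label{eq:pot}
 V=(1-K)^{-1}J_0^*\phi,\qquad W=(1-K^*)^{-1}J_1^*\phi,\qquad \Gamma\phi=\phi+J_1V+J_0W .
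\end{equation}
The form $\Gamma(\phi,\psi)=\langle\Gamma\phi,\psi\rangle$ is the asymptotic covariance of the tail array sums belonging to $\phi$ and $\psi$ (Proposition~\ref{prop:clt}). From $J_0^*(\phi+J_1V)=V$ and $J_1^*(\phi+J_0W)=W$ we obtain
\begin{equation}\label{eq:Gamma}
 \Gamma(\phi,\phi)=\|\phi+J_1V-J_0V\|^2,\qquad J_0^*\Gamma\phi=J_1^*\Gamma\phi=V+W,\qquad \Gamma(J_1-J_0)=0 .
\end{equation}

\begin{proposition}\label{prop:opt}
Let $\vartheta$ be admissible, let $0<\gamma<\alpha$, and let $f\in\cS$ be such that $\Pi f$ is bounded.
\begin{enumerate}[(i)]
\item There is exactly one $\phi\in L^2(\mu)$ which, together with its potentials \eqref{eq:pot}, satisfies
\begin{equation}\label{eq:system}
 \phi=f-N(J_1V+J_0W),\qquad V\text{ is constant on }(0,\infty).
\end{equation}
It minimizes $\Gamma(\phi,\phi)$ over $f+\cN$. On $\EE_+$ we have $\Gamma\phi=h(z)+\tau r\in\cS$ with $h$ bounded. In particular, $\Gamma(\phi,c)=0$ for all $c\in\cN$.
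\item The potentials have left-continuous versions. For these, $U=V(t)+W(s)$ can be written as
\begin{equation}\label{eq:U}
 U=\int\1(t>a)\,m_1(\diff a)+\int\1(s>a)\,m_2(\diff a)+\tau s^+,
\end{equation}
with signed measures $m_1,m_2$ on $(-\infty,0]$ such that
\begin{equation}\label{eq:Ubound}
 |\tau|+\int e^{-\gamma a}\,(|m_1|+|m_2|)(\diff a)\le C\bigl(\|f\|+\sup|\Pi f|\bigr).
\end{equation}
The same $C$ works for all admissible parameters in a neighbourhood of $\vartheta$.
\end{enumerate}
\end{proposition}

Let $\phi_\iota$ and $U_\iota$ denote the solution for $f=f_\iota$, so that $\phi_\iota=f_\iota-NU_\iota$. Let $\hat f_\iota$, $\hat U_\iota$ and $\hat N$ be the same objects computed at $\hat\vartheta_n$, with $\hat N$ defined pointwise by \eqref{eq:N}. The \emph{efficient estimator} is
\begin{equation}\label{eq:est}
 \hat\kappa_{n,\iota}=\tilde\kappa_{n,\iota}-\frac1{\hat k_n}\sum_i(\hat N\hat U_\iota)(\zeta_i),\qquad\iota\in I .
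\end{equation}
It is obtained by solving the linear equations \eqref{eq:pot} and \eqref{eq:system}, and it does not depend on $\gamma$. By \eqref{eq:U}, the correction compares the levels visited just before and just after an exceedance with the levels to be expected from the observed ratios $X_{i+1}/X_i$.

\section{Large sample theory}
\label{sec:asym}

\subsection{Asymptotic normality}

Let $\beta_l$ be the $\beta$-mixing coefficient between $(X_i)_{i\le0}$ and $(X_i)_{i\ge l}$. Put $\Psi_i=\1(s_i>0)$ if $\alpha$ is known, and $\Psi_i=\1(s_i>0)+s_i^+$ otherwise. For some fixed $\gamma\in(0,\alpha)$, let $\cF$ consist of the following functions on $\EE_+$:
\[
 1,\qquad e^{\gamma a}\1(s>a)\text{ and }e^{\gamma a}\1(t>a)\quad(a\le0),\qquad e^{-\gamma|a|}\1(z>a)\quad(a\in\RR).
\]
If $\alpha$ is unknown, $\cF$ also contains $r$ and $s^+$. We use the following conditions.
\begin{description}
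\item[(A)] $F$ is continuous on $(0,\infty)$.
\item[(B)] There are integers $l_n\to\infty$ and $b_n$ such that $l_n=o(b_n)$, $b_n=o(k_n^{1/2})$, $b_nv_n\to0$ and $n\beta_{l_n}/b_n\to0$.
\item[(C)] $\lim_{L\to\infty}\limsup_{n\to\infty}v_n^{-1}\sum_{j=L}^{b_n}\E[\Psi_0\Psi_j]=0$.
\item[(D)] $\sup_{\psi\in\cF}|\mu_n(\psi)-\mu(\psi)|=o(k_n^{-1/2})$.
\end{description}

Condition (A) implies that the true parameter is admissible, and it allows $A_1$ and $A_{-1}$ to have atoms at zero. \citet{DSW15} need continuity on $[x_0,\infty)$ only. The rates in (B) are theirs, though we impose them on the coefficients of the series itself, as do \citet{DJN21}. Condition (C) follows from condition (C) of \citet{DSW15} if $\alpha$ is known, and from their condition (C') for the Hill estimator otherwise. Condition (D) replaces their bias conditions and is not claimed to follow from them. Its left-hand side tends to zero under (A), so it holds if $k_n$ grows slowly enough. A criterion allowing polynomial growth is given in Section~\ref{sec:bias}.

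For a function $\psi$ on $\EE_+$, let $Z_n(\psi)=k_n^{-1/2}\sum_i\{\psi(\zeta_i)-\E[\psi(\zeta_i)]\}$.

\begin{theorem}\label{thm:main}
Let $(X_i)_{i\in\ZZ}$ be nonnegative, stationary and regularly varying, with a Markov spectral tail chain. If (A)--(D) hold, then
\[
 \sup_{\iota\in I}\bigl|k_n^{1/2}(\hat\kappa_{n,\iota}-\kappa_\iota)-Z_n(\phi_\iota)\bigr|=o_P(1)
 \qquad\text{and}\qquad
 k_n^{1/2}(\hat\kappa_n-\kappa)\dto Z^{\rm e}\quad\text{in }\ell^\infty(I).
\]
Here $Z^{\rm e}$ is a tight, centered Gaussian process with covariance function $\Sigma(\iota,\iota')=\Gamma(\phi_\iota,\phi_{\iota'})$. In particular,
\[
 \Sigma(\iota,\iota)=\min_{c\in\cN}\Gamma(f_\iota-c,f_\iota-c).
\]
\end{theorem}

\subsection{Comparison with the forward and backward estimators}

We abbreviate the index $(1,x)$ to $x$. Under their respective bias conditions, the Hill, forward and backward estimators have the influence functions
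\begin{gather*}
 \psi^{\rm H}=\alpha\1(s>0)-\alpha^2s^+,\qquad
 \psi^{\rm f}_x=\{\bar F(x)-\1(z>\log x)\}\1(s>0),\\
 \psi^{\rm b}_x=\bar F(x)\1(s>0)-e^{-\alpha z}\1(z>\log x,\,t>0)+e_x\psi^{\rm H}
\end{gather*}
\citep[Lemma~4.5 and the proofs of Theorems~4.1 and~4.6]{DSW15}. Here $e_x=\E[\xi;\,\xi>\log x]$ if $\alpha$ is estimated and $e_x=0$ otherwise. The mixture with weight $\lambda$ on the forward estimator has influence function $\psi_{x,\lambda}=\lambda\psi_x^{\rm f}+(1-\lambda)\psi_x^{\rm b}$.

\begin{theorem}\label{thm:compare}
Assume (A), with $\alpha$ known or unknown.
\begin{enumerate}[(i)]
\item For every real weight function $\lambda(\cdot)$, the kernel $\Gamma(\psi_{x,\lambda(x)},\psi_{y,\lambda(y)})-\Sigma(x,y)$ is positive semidefinite.
\item If $\Prob[0<A_1<1]>0$ and $\Prob[A_1>1]>0$, then for every $x\ge x_0$ with $0<F(x)<1$,
\[
 \Sigma(x,x)<\min_{\lambda\in\RR}\Gamma(\psi_{x,\lambda},\psi_{x,\lambda}).
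\]
\item If $\alpha$ is unknown and $\Prob[A_1>0]>0$, then $\Sigma(0,0)<\Gamma(\psi^{\rm H},\psi^{\rm H})$.
\end{enumerate}
\end{theorem}

\begin{remark}
For known $\alpha$, the best mixture can be computed by a single integration. Let $p=\bar F(x)-\1(\xi>\log x)$ and $q=\bar F(x)-e^{-\alpha\xi}\1(\xi>\log x)$. The forward and backward variances are $\E[p^2]$ and $\E[q^2]$. By \eqref{eq:Gammaj} below, the covariance is
\[
 c_x=\sum_{j\ge1}\E\bigl[p_1q_j\min(1,e^{\alpha(\xi_1+\cdots+\xi_j)})\bigr],
\]
where the $(\xi_j,p_j,q_j)$ are independent copies of $(\xi,p,q)$. Insert $\min(1,y)=(2\pi)^{-1}\int y^{1/2+\mathrm i\omega}(1/4+\omega^2)^{-1}\diff\omega$ and sum the geometric series. With $B_\omega=A_1^{\alpha(1/2+\mathrm i\omega)}$, this gives
\[
 c_x=\frac1{2\pi}\int_\RR\Bigl(\E[pqB_\omega]+\frac{\E[pB_\omega]\E[qB_\omega]}{1-\E[B_\omega]}\Bigr)\frac{\diff\omega}{1/4+\omega^2}.
\]
The optimal weight is $(\E[q^2]-c_x)/(\E[p^2]+\E[q^2]-2c_x)$. If the denominator vanishes, all weights are equally good.
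\end{remark}

\subsection{Lower bound}

Let $\cE$ be the linear span of $\{\phi_\iota:\iota\in I\}$.

\begin{theorem}\label{thm:lower}
Suppose that the conditions of Theorem~\ref{thm:main} hold and that $(X_i)_{i\in\ZZ}$ is a Markov chain. For every $\phi\in\cE$ and all large $n$ there is a nonnegative, stationary, regularly varying Markov chain with a Markov spectral tail chain such that the following holds. Write $P_{n,\phi}$ for the law of its first $n+1$ values and $\kappa_n(\phi)$ for its value of $\kappa$.

For $\phi=0$ it is the given chain. For every $\phi$, the sequence of chains satisfies (A) and (D), each chain with its own $\mu_n$ and $\mu$, and the tail index is unchanged if $\alpha$ is known. Under $P_{n,0}$,
\begin{equation}\label{eq:LAN}
 \log\frac{\diff P_{n,\phi}}{\diff P_{n,0}}=Z_n(\phi)-\tfrac12\Gamma(\phi,\phi)+o_P(1).
\end{equation}
Moreover, let $I'\subset I$ and let $T_n=T_n(X_0,\ldots,X_n)\in\ell^\infty(I')$ be any estimators with measurable coordinates.
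\begin{enumerate}[(i)]
\item The estimator $\hat\kappa_n$ is regular: $k_n^{1/2}(\hat\kappa_n-\kappa_n(\phi))\dto Z^{\rm e}$ under $P_{n,\phi}$, for every $\phi\in\cE$.
\item Suppose that $k_n^{1/2}(T_n-\kappa_n(\phi))$ converges in $\ell^\infty(I')$ under $P_{n,\phi}$ to a tight law not depending on $\phi$. Then this is the law of the sum of $(Z^{\rm e}_\iota)_{\iota\in I'}$ and an independent process.
\item For every continuous, nondecreasing $\Lambda:[0,\infty)\to[0,\infty)$,
\[
 \sup_{\substack{\cE_0\subset\cE\\ \text{finite}}}\liminf_{n\to\infty}\max_{\phi\in\cE_0}
 \E_{n,\phi}\Bigl[\Lambda\Bigl(k_n^{1/2}\sup_{\iota\in I'}|T_{n,\iota}-\kappa_{n,\iota}(\phi)|\Bigr)\Bigr]
 \ge\E\Bigl[\Lambda\Bigl(\sup_{\iota\in I'}|Z^{\rm e}_\iota|\Bigr)\Bigr].
\]
If $\Lambda$ is bounded, $\hat\kappa_n$ attains equality.
\end{enumerate}
\end{theorem}

\begin{remark}
The estimators $T_n$ may use the whole sample. The bound thus covers the projection estimator of \citet{DJN21}, the higher-lag estimators of \citet{DDSW18} and estimators with lower thresholds. All of these use transitions between two states below $u_n$, on which (D) is silent. At a particular chain their asymptotic variance may be smaller than $\Sigma$. By (ii) they are then not regular, and by (iii) their local maximal risk is never smaller than that of $\hat\kappa_n$.
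\end{remark}

\begin{remark}
We do not claim that the alternatives satisfy (B) and (C) with the same block lengths. They do inherit what these conditions are used for. By Le Cam's third lemma and \eqref{eq:tilt} below, the process $Z_n$, centered at its own mean, has the same limit under $P_{n,\phi}$ as under $P_{n,0}$.
\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{Stochastic recurrence equations}

Let $X_i=C_iX_{i-1}+D_i$, where the pairs $(C_i,D_i)\in(0,\infty)\times[0,\infty)$ are i.i.d.\ and satisfy the conditions of \citet{Kesten73}, and suppose that $C_1$ has a H\"older continuous cdf. Then $A_1$ is distributed as $C_1$ and $\E[C_1^\alpha]=1$. Hence $A_1$ has mass on both sides of $1$, and every mixture estimator is inefficient at every $x$ with $0<F(x)<1$.

Sufficient conditions for (B) and (C) are given in \citet[Example~8.3]{DSW15} and \citet[Section~2.1]{DJN21}. As for (D), the second requirement in \eqref{eq:hall} below holds because $\E[D_1^\alpha]<\infty$ and
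\[
 0\le F(x)-\Prob[C_1+D_1/y\le x]\le F(x)-F(x-y^{-1/2})+\Prob[D_1>y^{1/2}].
\]
The first is a rate of convergence in Kesten's theorem, for which conditions can be found in \citet[Section~3]{Goldie91}.

\subsection{The size of the gain}

\begin{example}[Unbounded gain]
Let $\alpha=1$ be known, and take $x=x_0=1$. Let $A$ take the values $1/2$ and $4$ with probabilities $6/7$ and $1/7$. For small $\eta\ge0$, let $A_1$ be the product of $A$ and an independent variable uniform on $[1-\eta,1+\eta]$. Then $\E[A_1]=1$ and $F(1)=6/7$. For $\eta>0$, this law arises from a stochastic recurrence equation. We show that, as $\eta\downarrow0$,
\[
 \Sigma(x,x)=O(\eta^2),\qquad \liminf_{\eta\downarrow0}\ \min_\lambda\Gamma(\psi_{x,\lambda},\psi_{x,\lambda})>0 .
\]

The function $f_x+\frac27(w_1-w_0)$ vanishes at $z=-\log2$ and at $z=\log4$, so its norm is $O(\eta)$. It differs from an element of $f_x+\cN$ by $\frac27\{\1(t>0)-\1(s>0)\}$, which lies in the kernel of $\Gamma$. Since $\rho$ stays away from $1$, the first claim follows.

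By Lemma~\ref{lem:cont}, the covariance matrix of $(\psi_x^{\rm f},\psi_x^{\rm b})$ converges to its value at $\eta=0$, so it suffices to show that this limit is nonsingular. By \eqref{eq:Gamma}, a linear combination with variance zero equals $V(s)-V(t)$ almost everywhere. Its sum along the cycle $y\to4y\to2y\to y$ then vanishes for almost all $y$. But the cycle sums of $(\psi_x^{\rm f},\psi_x^{\rm b})$ are $(1/7,-3/28)$ for $y\in(1/4,1/2)$ and $(2/7,1/28)$ for $y\in(1/2,1)$. These two vectors are linearly independent.
\end{example}

\begin{example}[No gain]
Suppose that $A_1\le1$. The forward potential of $\psi_x^{\rm f}$ is zero. Its backward potential is constant on $(0,\infty)$, because $\xi^*\in\{-\infty\}\cup[0,\infty)$. Almost everywhere on $\EE_+$, either $z\le0$ and $s>0$, or $z=\infty$ and $s=-\infty$. So $\Gamma\psi_x^{\rm f}$ is a function of $z$ on $\EE_+$, and the forward estimator is efficient. The assumption $\Prob[A_1>1]>0$ in Theorem~\ref{thm:compare}(ii) therefore cannot be dropped.
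\end{example}

\section{Appendix}
\label{sec:appendix}

\subsection{The bias condition}
\label{sec:bias}

Suppose that for some $c,\delta>0$, as $y\to\infty$,
\begin{equation}\label{eq:hall}
 \Prob[X_0>y]=cy^{-\alpha}\{1+O(y^{-\delta})\},\qquad
 \sup_{x\ge y^{-\delta}}\bigl|\Prob[X_1\le xy\mid X_0=y]-F(x)\bigr|=O(y^{-\delta}).
\end{equation}
We show that the supremum in (D) is $O(u_n^{-\delta'})$ for some $\delta'>0$. Then (D) holds whenever $k_n=o(n^{2\delta'/(\alpha+2\delta')})$.

Put $L=\eta\log u_n$, where $\eta>0$ is so small that $\max(2,\alpha)\eta<(1-\eta)\delta$. Members of $\cF$ with $|a|>L$ contribute $O(e^{-\gamma L})$. Let $S\subset\EE_+$ be $\EE_+$ itself or one of the sets indexed by $|a|\le L$. On $\{s\le-L\}$, the set $S$ is empty or coincides with $\{t>0\}$. Since $\mu_n(t>0)=\mu(t>0)=1$, it suffices to bound $(\mu_n-\mu)(S\cap\{s>-L\})$ for all such $S$.

The set $\{s>L\}$ has mass $O(e^{-\alpha L})$ under both measures. For $|s|\le L$, the section of $S$ at $s$ increases with $s$, and it is empty, everything, or of the form $\{z>a'\}$ with $a'\ge-2L$. First replace the conditional law of $z$ by $G$. Then replace the law of $s$ by $\nu$, integrating by parts. By \eqref{eq:hall}, each replacement costs $O(e^{\alpha L}u_n^{-(1-\eta)\delta})$. Finally, $r$ and $s^+$ are handled by writing them as $\int_0^\infty\1(r>y)\,\diff y$ and $\int_0^\infty\1(s>y)\,\diff y$ and applying the bounds at the thresholds $u_ne^y$.

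\subsection{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
All constants depend continuously on $\alpha$, $\rho$ and $\rho_\gamma$, which gives the local uniformity.

\emph{Step 1: a contraction.} For pairs $g=(g_1,g_2)$ of functions on $(-\infty,0]$, define
\begin{align*}
 (Qg)_1(s)&=\E[g_1(s+\xi);\,s+\xi\le0]-g_2(s)\Prob[s+\xi>0],\\
 (Qg)_2(s)&=\E[g_2(s+\xi^*);\,s+\xi^*\le0]-g_1(s)\Prob[s+\xi^*>0].
\end{align*}
Let $|Q|$ be the operator with plus signs. It describes a walk that reverses the direction of time whenever it attempts to cross zero, much like the lifted chain of \citet{DHN00}. For $s\le0$ we have $1\le e^{\gamma\xi}$ on $\{s+\xi>0\}$, and likewise for $\xi^*$. Hence $|Q|(e^{\gamma s},e^{\gamma s})\le\rho_\gamma(e^{\gamma s},e^{\gamma s})$. With $|g|_\infty=\sup_{s\le0}e^{-\gamma s}\max(|g_1(s)|,|g_2(s)|)$, this gives
\begin{equation}\label{eq:Qsup}
 |Qg|_\infty\le\rho_\gamma|g|_\infty .
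\end{equation}
The adjoint of $|Q|$ with respect to $\nu$ is obtained by exchanging $\xi$ and $\xi^*$, so it satisfies the same pointwise inequality. Schur's test with $\gamma=\alpha/2$ yields $\|Q\|\le\rho$ on $L^2(\nu|_{(-\infty,0]})^2$. For $V\in L^2(\nu)$, put $V_-=V\1_{(-\infty,0]}$ and $g=(V_-,-V_-)$. Expanding the square shows that
\begin{equation}\label{eq:hardy}
 \int_{\{r\le0\}}\{V(t)-V(s)\}^2\,\diff\mu=\langle g-Qg,g\rangle\ge2(1-\rho)\|V_-\|^2 .
\end{equation}

\emph{Step 2: existence and uniqueness.} If $D\in L^2(\nu)$ vanishes on $(-\infty,0]$, then $(J_1-J_0)D$ vanishes off $\EE_+$, and
\[
 \Pi(J_1-J_0)D=\nu(D)(w_1-w_0),\qquad \int r\,(J_1-J_0)D\,\diff\mu=\nu(D)\E[(\xi^*)^+-\xi^+].
\]
So $(J_1-J_0)D\in\cN$ if $\nu(D)=0$. This function lies in the kernel of $\Gamma$ and has forward potential $-D$. Given $\phi\in f+\cN$ with forward potential $V$, take $D=(V-\lambda)\1_{(0,\infty)}$ with $\lambda=\int_0^\infty V\diff\nu$. Adding $(J_1-J_0)D$ to $\phi$ makes the forward potential equal to $\lambda$ on $(0,\infty)$, without changing $\Gamma(\phi,\phi)$. It thus suffices to minimize over the closed affine space $\mathcal A$ of those $\phi\in f+\cN$ whose forward potential is constant on $(0,\infty)$.

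For $\phi\in\mathcal A$, \eqref{eq:Gamma} gives $\Gamma(\phi,\phi)=\|\ell\|^2$ with
\[
 \ell=\phi+(J_1-J_0)V_-+\lambda\{\1(t>0)-\1(s>0)\}.
\]
On $\{r\le0\}$ we have $\ell=V(t)-V(s)$, so $\|V_-\|\le C\|\ell\|$ by \eqref{eq:hardy}. The map $\Pi:L^2(\mu)\to L^2(H)$ is a contraction and $\Pi\phi=\Pi f$. Therefore
\[
 |\lambda|\,H\bigl((w_1-w_0)^2\bigr)^{1/2}\le\|\ell\|+\|f\|+2\|V_-\|.
\]
As $\max(w_0,w_1)=1$, we have $H((w_1-w_0)^2)\ge H((\sqrt{w_1}-\sqrt{w_0})^2)=2(1-\rho)$. It follows that
\begin{equation}\label{eq:coercive}
 \|\phi\|\le C\{\Gamma(\phi,\phi)^{1/2}+\|f\|\},\qquad\phi\in\mathcal A .
\end{equation}
A minimizing sequence is thus bounded, and a weak limit point of it is a minimizer. A function $\phi\in f+\cN$ is a minimizer if and only if $N\Gamma\phi=0$. Since $N\phi=\phi-f$, this is the first equation in \eqref{eq:system}. The difference of two solutions is a solution for $f=0$, and it vanishes by \eqref{eq:coercive}. Finally, $\Gamma(\phi,\phi)\le\Gamma(f,f)$ and \eqref{eq:coercive} give $\|\phi\|+\|V\|+\|W\|\le C\|f\|$.

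\emph{Step 3: equations for the potentials.} As $N\Gamma\phi=0$,
\begin{equation}\label{eq:structure}
 \phi+V(t)+W(s)=h(z)+\tau r\qquad\text{on }\EE_+,
\end{equation}
with a right-hand side in $\cS$. By the second identity in \eqref{eq:Gamma}, $V(s)+W(s)=\E[h(\xi)+\tau\xi^+]+\tau s$ for $s>0$. Hence $V=\lambda$ and $W(s)=\lambda'+\tau s$ on $(0,\infty)$, and $|\lambda|+|\lambda'|+|\tau|\le C\|f\|$. By the Cauchy--Schwarz inequality, $|\Pi J_1V|\le\|V\|$ and $|\Pi J_0W|\le\|W\|$ everywhere. Applying $\Pi$ to \eqref{eq:structure}, we may therefore take $\sup|h|\le C(\|f\|+\sup|\Pi f|)$.

The function $\phi+J_1V$ equals $V(t)$ on $\{r\le0\}$ and $h(z)+\tau r-W(s)$ on $\EE_+$. Insert this into $V=J_0^*(\phi+J_1V)$, and argue likewise for $W$. On $(-\infty,0]$ we obtain $(V,W)=g^0+Q(V,W)$, where
\[
 g^0_1(s)=\E[h(\xi)+\tau(s+\xi);\,s+\xi>0],\qquad g^0_2(s)=\E[h(-\xi^*)+\tau(s+\xi^*);\,s+\xi^*>0].
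\]
By Step~1, $(V,W)=\sum_{j\ge0}Q^jg^0$ in $L^2$.

\emph{Step 4: bounded variation.} We prove an inequality of the type introduced by \citet{LY73}. If $g_1(s)=\int\1(s>a)\,m(\diff a)$ for $s\le0$, with a signed measure $m$ on $(-\infty,0)$, put $[g_1]=\int e^{-\gamma a}|m|(\diff a)$. For pairs, let $[g]=[g_1]+[g_2]$. This norm is complete and dominates $|g|_\infty$.

The contribution of $g_1$ to $(Qg)_1$ is
\[
 \int\Prob[s>a-\xi,\ \xi>a]\,m(\diff a)-g_1(0)\Prob[s>-\xi].
\]
Its norm is at most $\int e^{-\gamma a}\E[e^{\gamma\xi};\,\xi>a]\,|m|(\diff a)+|g|_\infty$. For the contribution of $g_1$ to $(Qg)_2$, only $\xi^*>0$ matters, and then
\[
 g_1(s)\1(s>-\xi^*)=\int_{[-\xi^*,0)}\1(s>a)\,m(\diff a)+g_1(-\xi^*)\1(s>-\xi^*).
\]
So this contribution has norm at most $\int e^{-\gamma a}\Prob[\xi^*\ge-a]\,|m|(\diff a)+|g|_\infty$. By \eqref{eq:tc}, for $a<0$,
\[
 \Prob[\xi^*\ge-a]=\E[e^{\alpha\xi};\,\xi\le a]\le\E[e^{\gamma\xi};\,\xi\le a].
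\]
The two contributions together thus have norm at most $\rho_\gamma[g_1]+2|g|_\infty$. The same holds for $g_2$ by symmetry, so
\[
 [Qg]\le\rho_\gamma[g]+4|g|_\infty .
\]
With \eqref{eq:Qsup}, this gives $[Q^jg^0]\le(\rho_\gamma^j+4j\rho_\gamma^{j-1})[g^0]$.

Next, $\E[(s+\xi)^+]=\int_{-\infty}^0\1(s>a)\Prob[\xi>-a]\,\diff a$ for $s\le0$, and $\Prob[\xi>-a]\le e^{\alpha a}$. The same holds for $\xi^*$. Hence $[g^0]\le2\sup|h|+2|\tau|/(\alpha-\gamma)$, and the series $\sum_jQ^jg^0$ converges in $[\,\cdot\,]$. This yields $m_1$ and $m_2$ on $(-\infty,0)$. Adding atoms of sizes $\lambda-V(0)$ and $\lambda'-W(0)$ at zero gives \eqref{eq:U} and \eqref{eq:Ubound}.
\end{proof}

We turn to the empirical process $Z_n$. On $\EE_+$, let $\Phi=1$ if $\alpha$ is known and $\Phi=1+r$ otherwise. Let $\cC$ be the space of Borel functions on $\EE_+$ that are continuous $\mu$-almost everywhere and bounded in modulus by a multiple of $\Phi$. Identify $\cF$ with its index set, which consists of three intervals and finitely many points. Let $\|\phi\|_\cF$ be the infimum of the total variation of the signed measures $m$ on $\cF$ such that $\phi=\int\psi\,m(\diff\psi)$ pointwise, and put $\cF_C=\{\phi:\|\phi\|_\cF\le C\}$. Under (A) we have $\cF_C\subset\cC$.

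Under (A), for each $\eps>0$ the class $\cF$ is covered by finitely many brackets of $L^2(\mu)$-size $\eps$ with nonnegative endpoints in $\cC$. Indeed, the members with large $|a|$ are uniformly small, and the remaining values of $a$ can be split into short intervals. Consequently, suppose that linear or bilinear forms on $\cC$ are nonnegative on nonnegative functions and converge pointwise to an $L^2(\mu)$-continuous form. Then they converge uniformly on $\cF$. All forms below are integrals, so the convergence is then uniform on $\cF_C$ as well. We refer to this argument as \emph{bracketing}.

For $j\ge1$ and independent copies $\xi_i$ of $\xi$, let
\begin{equation}\label{eq:Gammaj}
 \Gamma_j(\phi,\psi)=\langle J_1^*\phi,K^{j-1}J_0^*\psi\rangle=\int\phi(r,z)\E[\psi(t+\xi_1+\cdots+\xi_{j-1}+\xi_j^+,\xi_j)]\,\diff\mu .
\end{equation}
Put $\Gamma_0(\phi,\psi)=\langle\phi,\psi\rangle$ and $\Gamma_{-j}(\phi,\psi)=\Gamma_j(\psi,\phi)$. Then $\Gamma=\sum_{j\in\ZZ}\Gamma_j$, and $|\Gamma_j(\phi,\psi)|\le\rho^{|j|-1}\|\phi\|\|\psi\|$ for $j\ne0$.

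\begin{lemma}\label{lem:cont}
Let $\vartheta_n\to\vartheta$, all being admissible. Then $\mu_{\vartheta_n}(\phi)\to\mu_\vartheta(\phi)$ and $\Gamma_{\vartheta_n}(\phi,\psi)\to\Gamma_\vartheta(\phi,\psi)$ for $\phi,\psi\in\cC$. If $\vartheta$ satisfies (A), the convergence is uniform on $\cF_C$.
\end{lemma}

\begin{proof}
The joint measure of $(r,z,\xi_1,\ldots,\xi_j)$ on $\EE_+\times[-\infty,\infty)^j$ converges weakly. The integrand in \eqref{eq:Gammaj} is almost everywhere continuous under the limit, because the bound on $\Gamma_j$ shows that $\mu$-null sets are not charged. It is uniformly integrable, because $\Gamma_j(\Phi^2,\Phi^2)\le\|\Phi^2\|^2$ stays bounded. So each $\Gamma_j$ converges, and so does $\mu_{\vartheta_n}(\phi)=\Gamma_0(\phi,1)$. The geometric bound allows summation over $j$. Uniformity follows by bracketing.
\end{proof}

\begin{proposition}\label{prop:clt}
Under (A)--(C), $Z_n$ converges weakly in $\ell^\infty(\cF_C)$ to a tight, centered Gaussian process with covariance function $\Gamma$. In particular, $Z_n$ is asymptotically uniformly equicontinuous on $\cF_C$ with respect to the seminorm $\Gamma(\psi,\psi)^{1/2}$.
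\end{proposition}

\begin{proof}
Potter's bounds give, for large $n$,
\begin{equation}\label{eq:potter}
 \mu_n(r>y)\le Ce^{-\alpha y/2},\qquad y\ge0 .
\end{equation}
Split $\{r_0>0\}$ into $\{s_0>0,z_0\le0\}$ and $\{t_0>0,z_0>0\}$, and use the tail process at time $0$ and at time $1$, respectively. Uniform integrability follows from \eqref{eq:potter} and the Cauchy--Schwarz inequality. The Markov structure of the tail chain then yields
\begin{equation}\label{eq:mixed}
 v_n^{-1}\E[\phi(\zeta_0)\psi(\zeta_j)]\to\Gamma_j(\phi,\psi),\qquad\phi,\psi\in\cC,\ j\in\ZZ .
\end{equation}
Put $\delta_n(L)=v_n^{-1}\sum_{j=L}^{b_n-1}\E[\Phi(\zeta_0)\Phi(\zeta_j)]$. Since $\Phi(\zeta_i)\le\Psi_i+\Psi_{i+1}$, (C) implies $\lim_L\limsup_n\delta_n(L)=0$. For $|\phi|\le C\Phi$, $b\le b_n$ and $L\ge1$, stationarity gives
\begin{equation}\label{eq:block}
 \E\Bigl[\Bigl(\sum_{i=0}^{b-1}|\phi(\zeta_i)|\Bigr)^2\Bigr]\le2bv_n\{L\mu_n(\phi^2)+C^2\delta_n(L)\}.
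\end{equation}
From \eqref{eq:mixed}, the bound on $\delta_n(L)$ and $b_nv_n\to0$, we also get
\begin{equation}\label{eq:blockcov}
 \frac1{b_nv_n}\cov\Bigl(\sum_{i=0}^{b_n-1}\phi(\zeta_i),\sum_{i=0}^{b_n-1}\psi(\zeta_i)\Bigr)\to\Gamma(\phi,\psi),\qquad\phi,\psi\in\cC .
\end{equation}
Let $B$ and $B'$ be the sums of $\Phi$ and of $\Phi\1(\Phi>M)$ over $\zeta_0,\ldots,\zeta_{b_n-1}$. As $B-B'\le Mb_n=o(k_n^{1/2})$, eventually $B\le2B'$ on $\{B>\eps k_n^{1/2}\}$. Apply \eqref{eq:block} to $B'$ and let $n$, $M$ and $L$ tend to infinity in this order. This gives the Lindeberg condition
\begin{equation}\label{eq:lind}
 \E[B^2;\,B>\eps k_n^{1/2}]=o(b_nv_n),\qquad\eps>0 .
\end{equation}

Cut the sample into blocks of length $b_n$. The last, incomplete block is negligible by \eqref{eq:block}. The joint law of $m$ blocks separated by gaps of length at least $l_n$ is within total variation distance $m\beta_{l_n}$ of the product law \citep{Eberlein84}. By (B), the odd blocks may thus be treated as independent. The same applies to the even blocks, to the blocks with their last $l_n$ terms removed, and to the removed parts. By \eqref{eq:block}, the removed parts contribute a variance $O(l_n/b_n)$. The finite-dimensional distributions now converge by \eqref{eq:blockcov}, \eqref{eq:lind} and Lindeberg's theorem.

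For tightness on $\cF$, apply Theorem~2.11.1 of \citet{vdVW96} to the odd and the even blocks separately, with the semimetric $\|\phi-\psi\|$. That theorem gives asymptotic equicontinuity of a sum of independent processes on a totally bounded set under the following three conditions. Its measurability requirement holds by right-continuity in $a$.

The first is the Lindeberg condition for the envelope, which is \eqref{eq:lind}. The second is that the summed second moments of the increments vanish uniformly as $\|\phi-\psi\|\to0$ and $n\to\infty$. This follows from \eqref{eq:block}, since $\mu_n((\phi-\psi)^2)\to\|\phi-\psi\|^2$ uniformly by bracketing. The third is that the entropy integral over $(0,\delta)$, for the Euclidean distance between vectors of block sums, vanishes in probability as $\delta\to0$ and $n\to\infty$. To check it, consider one of the three families of indicators, without weights. Let $S_m(a)$ and $B_m$ be the sums of the indicator and of $\Phi$ over block $m$, divided by $k_n^{1/2}$. By monotonicity in $a$,
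\[
 \sum_m\{S_m(a)-S_m(a')\}^2\le\Bigl|\sum_mB_mS_m(a)-\sum_mB_mS_m(a')\Bigr|.
\]
So the $\eps$-covering number is at most $1+D_n^2/\eps^2$, where $D_n^2=\sum_mB_m^2=O_P(1)$. Discretizing the weights, which lie in $[0,1]$, bounds the covering number of $\cF$ by $C(1+D_n/\eps)^3$. This suffices.

Hence $Z_n$ converges in $\ell^\infty(\cF)$ to a process with continuous paths. Since $Z_n(\int\psi\,m(\diff\psi))=\int Z_n(\psi)\,m(\diff\psi)$, the continuous mapping theorem extends the convergence to $\cF_C$. The last assertion holds whenever the limit is tight and Gaussian \citep[Example~1.5.10]{vdVW96}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\hat\mu_n=k_n^{-1}\sum_i\delta_{\zeta_i}$. By (D) and Proposition~\ref{prop:clt}, uniformly on each $\cF_C$,
\begin{equation}\label{eq:muhat}
 k_n^{1/2}(\hat\mu_n-\mu)(\psi)=Z_n(\psi)+o(1)=O_P(1).
\end{equation}
In particular, $\hat k_n/k_n\to1$ and $\hat\vartheta_n\to\vartheta$ in probability, $\tilde G_n\dto G$ in probability, and $k_n^{1/2}(\tilde\alpha_n-\alpha)=Z_n(f_0)+o_P(1)$.

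\emph{Step 1: dependence on $\alpha$.} Let $\mathcal U_C$ be the set of functions \eqref{eq:U} on $\EE_+$ for which the left-hand side of \eqref{eq:Ubound} is at most $C$, with $\tau=0$ if $\alpha$ is known. Let $\mathcal Q_C$ be the set of functions $q(z)=\int_\RR\1(z>a)\,m(\diff a)$ with $\int e^{\gamma a^-}|m|(\diff a)\le C$. Write $\Pi_{\alpha'}$ and $\nu'$ for $\Pi$ and $\nu$ at the index $\alpha'$. Then
\begin{align*}
 \Pi_{\alpha'}\1(t>a)&=\int_0^\infty\1(z>a-y)\,\nu'(\diff y), && a\le0,\\
 \Pi_{\alpha'}\1(s>a)&=1-\int_0^\infty\1(z>y-a)\,\nu'(\diff y), && a\le0,\\
 e^{-\alpha'z^+}\1(z>a)&=\int_{a^+}^\infty\{\1(z>a)-\1(z>y)\}\,\nu'(\diff y), && a\in\RR,
\end{align*}
and $\alpha'\Pi_{\alpha'}s^+=\Pi_{\alpha'}\1(s>0)=e^{-\alpha'z^+}$. Each integrand has $\|\cdot\|_\cF$-norm at most $2e^{\gamma a^-}e^{\gamma y}$, and $\gamma<\alpha$. Hence $\Pi_{\alpha'}U$, $e^{-\alpha'z^+}$ and $e^{-\alpha'z^+}q$ are twice differentiable in $\alpha'$ near $\alpha$ with respect to $\|\cdot\|_\cF$. These functions and their first two derivatives are bounded in that norm, uniformly over $U\in\mathcal U_C$ and $q\in\mathcal Q_C$.

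\emph{Step 2: the pooled estimator.} We have
\[
 (\tilde G_n-G)(q)=\frac{\hat\mu_n\bigl(e^{-\tilde\alpha_nz^+}\{q-G(q)\}\bigr)}{\hat\mu_n(e^{-\tilde\alpha_nz^+})}.
\]
By Step~1 and \eqref{eq:muhat}, uniformly on $\mathcal Q_C$,
\[
 k_n^{1/2}(\tilde G_n-G)(q)=Z_n(f[q])+o_P(1),\qquad f[q]=w_0\{q-G(q)\}-G\bigl(z^+\{q-G(q)\}\bigr)f_0 .
\]
The map $q\mapsto f[q]$ is linear and bounded from $L^2(G)$ to $L^2(\mu)$, and it sends $\mathcal Q_C$ into some $\cF_{C'}$. Telescoping gives
\[
 \tilde\kappa_{n,j,x}-F_j(x)=-\sum_{i=0}^{j-1}(\tilde G_n-G)(q_i),\qquad
 q_i(z)=\bigl(\tilde G_n^{*i}*G^{*(j-1-i)}\bigr)\bigl((\log x-z,\infty)\bigr).
\]
With probability tending to one, $\tilde G_n(e^{\gamma z})\le\tilde G_n(e^{\tilde\alpha_nz^+})\le3$. Then all $q_i$ with $j\le d$ and $x\ge x_0$ lie in one set $\mathcal Q_C$. For $j\ge2$, the convolutions converge weakly, in probability, to $G^{*(j-1)}$, which has no atoms in $\RR$. So $q_i-q_0\to0$ in probability, uniformly over $x\ge x_0$ and $z$ bounded above, and hence in $L^2(G)$. Since $f_{j,x}=-jf[q_0]$, equicontinuity yields
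\begin{equation}\label{eq:pilot}
 \sup_{\iota\in I}|k_n^{1/2}(\tilde\kappa_{n,\iota}-\kappa_\iota)-Z_n(f_\iota)|=o_P(1).
\end{equation}
The same arguments apply to the law of $\xi$ under $\hat\vartheta_n$. They show that $\sup_\iota\|\hat f_\iota-f_\iota\|=o_P(1)$ and that, with probability tending to one, all $\hat f_\iota$ lie in one set $\cF_C$. By Proposition~\ref{prop:opt}(ii), all $U_\iota$ and $\hat U_\iota$ then lie in one set $\mathcal U_C$, again with probability tending to one.

\emph{Step 3: the estimated projection.} Let $\dot\Pi_\alpha$ be the derivative of $\Pi_{\alpha'}$ at $\alpha$. The integral in \eqref{eq:N} equals $H(\dot\Pi_\alpha U)$. By Step~1 and Lemma~\ref{lem:cont}, uniformly on $\mathcal U_C$,
\begin{equation}\label{eq:Nhat}
 \|NU\|_\cF=O(1),\qquad\|\hat NU-NU\|_\cF=o_P(1).
\end{equation}
If $\alpha$ is known, then $\mu(\hat NU)=0$. Otherwise, with $\hat\vartheta_n=(\tilde\alpha_n,\hat H_n)$,
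\begin{align*}
 \mu(\hat NU)&=H(\Pi_\alpha U-\Pi_{\tilde\alpha_n}U)-\hat H_n(\dot\Pi_{\tilde\alpha_n}U)\,\frac{H(1)}{\hat H_n(1)}\,\frac{\tilde\alpha_n}{\alpha}\,(\alpha-\tilde\alpha_n)\\
 &=(\alpha-\tilde\alpha_n)\,o_P(1)=o_P(k_n^{-1/2}),
\end{align*}
uniformly on $\mathcal U_C$. In both cases, \eqref{eq:muhat} and \eqref{eq:Nhat} give, uniformly in $\iota$,
\begin{equation}\label{eq:corr}
 k_n^{1/2}\hat\mu_n(\hat N\hat U_\iota)=Z_n(N\hat U_\iota)+o_P(1).
\end{equation}

\emph{Step 4: the estimated control variate.} Put $\Delta_\iota=N(\hat U_\iota-U_\iota)\in\cN$. Proposition~\ref{prop:opt}(i), applied at $\vartheta$ and at $\hat\vartheta_n$, gives
\[
 \Gamma(f_\iota-NU_\iota,\Delta_\iota)=0,\qquad
 \Gamma_{\hat\vartheta_n}\bigl(\hat f_\iota-\hat N\hat U_\iota,\hat N(\hat U_\iota-U_\iota)\bigr)=0 .
\]
By Lemma~\ref{lem:cont}, Step~2 and \eqref{eq:Nhat}, the second equation implies $\Gamma(f_\iota-N\hat U_\iota,\Delta_\iota)=o_P(1)$ uniformly in $\iota$. Subtracting, we get $\sup_\iota\Gamma(\Delta_\iota,\Delta_\iota)=o_P(1)$. By equicontinuity, $N\hat U_\iota$ may be replaced with $NU_\iota$ on the right of \eqref{eq:corr}. Together with \eqref{eq:est}, \eqref{eq:pilot} and $\hat k_n/k_n\to1$, this proves the expansion. All $\phi_\iota$ lie in one set $\cF_C$, so the weak convergence follows from Proposition~\ref{prop:clt}.
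\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
A square integrable function $\psi$ on $\EE_+$ belongs to $f+\cN$ if and only if $\Pi\psi=\Pi f$ and, for unknown $\alpha$, also $H(\dot\Pi_\alpha\psi)=H(\dot\Pi_\alpha f)$. Use $\Pi_{\alpha'}\1(s>0)=\alpha'\Pi_{\alpha'}s^+=e^{-\alpha'z^+}$ and $\Pi_{\alpha'}\1(t>0)=e^{-\alpha'z^-}$. For unknown $\alpha$, the two quantities equal $0$ and $1$ for both $\psi^{\rm H}$ and $f_0$, so $\psi^{\rm H}\in f_0+\cN$. They equal $w_0p_{j,x}$ and $-\E[\xi^+p_{j,x}(\xi)]$ for $f_{j,x}$, for $p_{j,x}\1(s>0)$ and, when $j=1$, for $\psi_x^{\rm b}$. For known $\alpha$, the images under $\Pi$ are the same. Hence
\begin{equation}\label{eq:member}
 p_{j,x}\1(s>0)\in\phi_{j,x}+\cN,\qquad\psi_{x,\lambda}\in\phi_x+\cN .
\end{equation}
By Proposition~\ref{prop:opt}(i), the kernel in (i) equals $\Gamma(\psi_{x,\lambda(x)}-\phi_x,\psi_{y,\lambda(y)}-\phi_y)$. This proves (i).

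The functions in (ii) and (iii) have the form $\psi=p(z)\1(s>0)+q(z)\1(t>0)+cs^+$ with $p$ and $q$ bounded. Suppose that such a $\psi$ attains the minimal variance. Then $N\Gamma\psi=0$, so $\psi$ and its potentials satisfy an equation of the form \eqref{eq:structure}. The function
\[
 J_0^*\psi(s)=\E[p(\xi)]\1(s>0)+\E[q(\xi);\,s+\xi>0]+cs^+
\]
is bounded in modulus by $Ce^{\gamma s}$, and by (A) it is continuous except at zero. By (A) and dominated convergence, $K^jJ_0^*\psi$ is continuous for $j\ge1$. It is bounded in modulus by $C\rho_\gamma^je^{\gamma s}$. So $V$ is continuous except for a jump of size $\E[p(\xi)]$ at zero. Likewise, $W$ is continuous except for a jump of size $\E[q(-\xi^*)]$ at zero. The right-hand side of \eqref{eq:structure} has no jump at $r=|z|$. Therefore
\begin{align}
 p(z)+\E[q(-\xi^*)]&=0\qquad\text{for $H$-almost all }z\in(0,\infty),\label{eq:jump1}\\
 q(z)+\E[p(\xi)]&=0\qquad\text{for $H$-almost all }z\in(-\infty,0).\label{eq:jump2}
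\end{align}

For $\psi^{\rm H}$ we have $p=\alpha$ and $q=0$. Then both equations fail at every $z$, which proves (iii). For $\psi_{x,1}$ we have $q=0$, while $p$ never vanishes, contradicting \eqref{eq:jump1}. For $\lambda\ne1$, \eqref{eq:jump2} reads
\[
 e^{-\alpha z}\1(z>\log x)=\bar F(x)+\alpha e_x\qquad\text{for $H$-almost all }z\in(-\infty,0).
\]
As $H$ has no atoms in $\RR$, this forces $\Prob[\log x<\xi<0]=0$. But then the left-hand side is zero almost everywhere, while $e_x\ge0$ and $\bar F(x)>0$, a contradiction. So no weight attains $\Sigma(x,x)$. A nonnegative quadratic function of $\lambda$ attains its minimum, and (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\phi\in\cE\setminus\{0\}$, and note that $\phi\in\cF_C$ for some $C$. Write $\eps=k_n^{-1/2}$, $l=l_n$, $b=b_n$ and $\sigma^2=\Gamma(\phi,\phi)$.

\emph{Step 1: the parameter.} By Proposition~\ref{prop:opt}, $\Gamma\phi=h(z)+\tau r$ on $\EE_+$ with $h$ bounded. Put $\alpha_n=\alpha-\eps\tau$ and $H_n'=\{1+\eps(h+\tau/\alpha)\}H$. A Taylor expansion gives, uniformly over $|\psi|\le\Phi$,
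\[
 \int_{\EE_+}\psi\,\alpha_ne^{-\alpha_nr}\,\diff r\,H_n'(\diff z)=\mu(\psi)+\eps\Gamma(\phi,\psi)+O(\eps^2).
\]
By \eqref{eq:Gamma}, $c_\phi:=\Gamma(\phi,\1(s>0))=\Gamma(\phi,\1(t>0))$. The numbers $a_0$ and $a_1$ in the definition of $\vartheta_n:=\bal(\alpha_n,H_n')$ are therefore both $1+\eps c_\phi+O(\eps^2)$. So $\vartheta_n$ satisfies (A) and, with the same uniformity,
\begin{equation}\label{eq:param}
 \mu_{\vartheta_n}(\psi)=\mu(\psi)+\eps\{\Gamma(\phi,\psi)-c_\phi\mu(\psi)\}+O(\eps^2).
\end{equation}
Apply this to $\psi=q(z)\1(s>0)$ with $|q|\le1$. It shows that the law of $\xi$ moves by $O(\eps)$ in total variation. Telescoping the convolution, we find that $F_j(x)$ moves by $\eps\Gamma(\phi,p_{j,x}\1(s>0))+O(\eps^2)$. Also $\Gamma(\phi,f_0)=-\tau$. Since $\Gamma(\phi,\cdot)$ vanishes on $\cN$, \eqref{eq:member} shows that the value $\kappa_n(\phi)$ of $\kappa$ at $\vartheta_n$ satisfies
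\begin{equation}\label{eq:deriv}
 \sup_{\iota\in I}\bigl|k_n^{1/2}\{\kappa_{n,\iota}(\phi)-\kappa_\iota\}-\Gamma(\phi,\phi_\iota)\bigr|\to0 .
\end{equation}

\emph{Step 2: tilting the law of a pair.} Choose $M_n\to\infty$ such that $\eps M_nb\to0$. Let $\phi^n$ be $\phi$ truncated at $\pm M_n$, so that $\mu_n((\phi-\phi^n)^2)\to0$ by \eqref{eq:potter}. Put
\[
 \chi_j=\phi^n(\zeta_j)-\E[\phi^n(\zeta_j)],\qquad g_n(X_0,X_1)=\sum_{|j|\le l}\E[\chi_j\mid X_0,X_1].
\]
We may take $\eps\sup|g_n|\le2\eps M_n(2l+1)\to0$. If $\pi$ is the law of $(X_0,X_1)$, then $\pi_n'=(1+\eps g_n)\pi$ is a probability measure for large $n$. By stationarity, the densities of its two margins with respect to the law of $X_0$ differ by
\[
 \eps\bigl(\E[\chi_l\mid X_0=\cdot\,]-\E[\chi_{-l-1}\mid X_0=\cdot\,]\bigr).
\]
Both conditional expectations have $L^1$-norm $O(M_n\beta_l)$. By (B),
\begin{equation}\label{eq:small}
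 \eps M_n\beta_l=o(\eps M_nb/n)=o(1/n).
\end{equation}
So the two margins of $\pi_n'$ are at total variation distance $o(1/n)$.

From now on, we view laws of pairs as measures in the coordinates $(r,z)$ at threshold $u_n$. By \eqref{eq:mixed}, (C) and $lv_n\to0$,
\begin{equation}\label{eq:gn}
 v_n^{-1}\pi(g_n\psi)=v_n^{-1}\sum_{|j|\le l}\cov\bigl(\phi^n(\zeta_j),\psi(\zeta_0)\bigr)\to\Gamma(\phi,\psi),\qquad\psi\in\cC .
\end{equation}
The convergence is uniform on $\cF$. To see this, apply bracketing to the uncentered moments, for the positive and negative parts of $\phi^n$ separately.

\emph{Step 3: stationarity and regular variation.} Put $y_n=u_n\exp(k_n^{1/2})$. Let $\pi_n''$ be the restriction of $\pi_n'$ to $[0,y_n]^2=\{r\le k_n^{1/2}\}$, plus the measure $n^{-2}\mu_{\vartheta_n}(\,\cdot\mid r>k_n^{1/2})$. By \eqref{eq:potter}, the removed part has mass $o(1/n)$ and $\Phi$-integral $o(1/n)$.

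The margins of $\pi_n''$ agree on $(y_n,\infty)$, because $\vartheta_n$ is admissible. So the second margin minus the first is a signed measure $D$ on $[0,y_n]$. It has total mass zero and total variation $o(1/n)$. If $D\ne0$, add $D^+\otimes D^-/D^+([0,y_n])$ to $\pi_n''$, which makes the margins equal. Normalize the result to a probability measure $\pi_n$. Then
\[
 |\pi_n-\pi_n'|([0,\infty)^2)=o(1/n),\qquad|\pi_n-\pi_n'|(\Phi)=o(k_n^{1/2}/n)=o(\eps v_n).
\]
Let $P_{n,\phi}$ belong to the stationary Markov chain with bivariate law $\pi_n$.

Outside $[0,y_n]^2$, the measure $\pi_n$ is a multiple of $\mu_{\vartheta_n}$. The stationary law therefore has a Pareto($\alpha_n$) tail. From a state $x>y_n$, the chain moves to $xe^\xi$ and the time-reversed chain moves to $xe^{\xi^*}$, with $\xi$ and $\xi^*$ distributed as under $\vartheta_n$. Past and future are independent given $X_0$. Now fix $n$ and a finite time window, condition on $X_0>u$ and let $u\to\infty$. With probability tending to one, the chain follows the two multiplicative walks throughout the window or until they hit zero. After hitting zero it evolves with a law not depending on $u$, so these later values, divided by $u$, tend to zero. Thus the chain is regularly varying, with the Markov spectral tail chain given by $\vartheta_n$.

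By \eqref{eq:gn}, uniformly on $\cF$,
\begin{equation}\label{eq:tilt}
 v_n^{-1}\pi_n(\psi)=\mu_n(\psi)+\eps\Gamma(\phi,\psi)+o(\eps).
\end{equation}
Divide by $v_n^{-1}\pi_n(s>0)=1+\eps c_\phi+o(\eps)$ and compare with \eqref{eq:param}. This shows that the new chains satisfy (D).

\emph{Step 4: the likelihood ratio.} Put $\bar g_n(X_0)=\E[g_n(X_0,X_1)\mid X_0]$ and $\ell_i=g_n(X_i,X_{i+1})-\bar g_n(X_i)$. Let $P_n'$ be the law of $n+1$ values of the chain whose initial law and kernel are obtained by disintegrating $\pi_n'$. Then
\begin{equation}\label{eq:LR}
 \frac{\diff P_n'}{\diff P_{n,0}}=\{1+\eps\bar g_n(X_0)\}\prod_i\Bigl(1+\frac{\eps\ell_i}{1+\eps\bar g_n(X_i)}\Bigr).
\end{equation}
Pass from $P_{n,\phi}$ to $P_n'$ by exchanging one kernel at a time, starting with the last step, and finally the initial law. Since $P_{n,\phi}$ is stationary, each exchange costs at most twice the total variation distance between $\pi_n$ and $\pi_n'$. So the distance between $P_{n,\phi}$ and $P_n'$ tends to zero, and it suffices to prove \eqref{eq:LAN} for $P_n'$.

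Under $P_{n,0}$, the $\ell_i$ are stationary martingale differences. The Markov property gives the usual martingale decomposition
\[
 \ell_i=\chi_i+V_n(X_{i+1})-V_n(X_i)-R_n(X_i),
\]
where $V_n(X_0)=\sum_{j=0}^{l-1}\E[\chi_j\mid X_0]$ and $R_n(X_0)=\E[\chi_l\mid X_0]$. We have $\eps\sup|V_n|\to0$, and $n\eps\E|R_n(X_0)|\to0$ by \eqref{eq:small}. Also $Z_n(\phi^n-\phi)=o_P(1)$, by \eqref{eq:block} and the passage to independent blocks. Hence
\begin{equation}\label{eq:score}
 \eps\sum_i\ell_i=Z_n(\phi)+o_P(1).
\end{equation}

Next let $S=\sum_{i=0}^{b-1}\ell_i$, so that $|S|\le CM_nb$. By Jensen's inequality and \eqref{eq:block}, $\E[V_n(X_0)^2]=O(lv_n)=o(bv_n)$. Moreover,
\[
 \E\Bigl[\Bigl(\sum_{i=0}^{b-1}R_n(X_i)\Bigr)^2\Bigr]=O(b^2M_n^2\beta_l)=o(b^3M_n^2/n)=o(bv_n).
\]
Together with \eqref{eq:block} and \eqref{eq:blockcov}, this gives $b\E[\ell_0^2]=\E[S^2]=bv_n\{\sigma^2+o(1)\}$. By Burkholder's inequality,
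\[
 \frac nb\,\eps^4\E\Bigl[\Bigl(\sum_{i=0}^{b-1}\ell_i^2\Bigr)^2\Bigr]\le C\,\frac nb\,\eps^4\E[S^4]\le C\,\frac nb\,\eps^4M_n^2b^2\E[S^2]=O(\eps^2M_n^2b^2)\to0 .
\]
Treat the odd blocks as independent, and likewise the even ones. Chebyshev's inequality then shows that $\eps^2\sum_i\ell_i^2\to\sigma^2$ in probability.

Finally, $\eps\sum_i\ell_i[\{1+\eps\bar g_n(X_i)\}^{-1}-1]$ is a sum of martingale differences whose variance tends to zero. All factors in \eqref{eq:LR} tend to one uniformly. Expanding the logarithm to second order and using \eqref{eq:score} proves \eqref{eq:LAN}.

\emph{Step 5: conclusion.} By Theorem~\ref{thm:main}, Proposition~\ref{prop:clt} and Le Cam's third lemma, $k_n^{1/2}(\hat\kappa_n-\kappa)$ converges under $P_{n,\phi}$ to $(Z^{\rm e}_\iota+\Gamma(\phi,\phi_\iota))_{\iota\in I}$. With \eqref{eq:deriv}, this proves (i), and hence the equality in (iii).

Restrict $\phi$ to a linear complement in $\cE$ of the null space of $\Gamma$, on which $\Gamma$ is an inner product. By \eqref{eq:LAN} and Proposition~\ref{prop:clt}, the experiments are asymptotically normal. By \eqref{eq:deriv}, the parameter has the continuous linear derivative $\phi\mapsto(\Gamma(\phi,\phi_\iota))_{\iota\in I'}$. The gradient of its $\iota$th coordinate is $\phi_\iota$, modulo the null space, so the associated tight Gaussian element is $(Z^{\rm e}_\iota)_{\iota\in I'}$. These are the hypotheses of the convolution theorem and of the local asymptotic minimax theorem \citep[Theorems~3.11.2 and~3.11.5]{vdVW96}, whose conclusions are (ii) and the inequality in (iii).
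\end{proof}

\small
\begin{thebibliography}{99}

\bibitem[Basrak and Segers(2009)]{BS09}
Basrak, B. and J. Segers (2009). Regularly varying multivariate time series. \emph{Stochastic Process. Appl.} 119, 1055--1080.

\bibitem[Davis et~al.(2018)]{DDSW18}
Davis, R.~A., H. Drees, J. Segers and M. Warcho\l{} (2018). Inference on the tail process with application to financial time series modelling. \emph{J. Econometrics} 205, 508--525.

\bibitem[Diaconis et~al.(2000)]{DHN00}
Diaconis, P., S. Holmes and R.~M. Neal (2000). Analysis of a nonreversible Markov chain sampler. \emph{Ann. Appl. Probab.} 10, 726--752.

\bibitem[Drees(2001)]{Drees01}
Drees, H. (2001). Minimax risk bounds in extreme value theory. \emph{Ann. Statist.} 29, 266--294.

\bibitem[Drees et~al.(2021)]{DJN21}
Drees, H., A. Jan{\ss}en and S. Neblung (2021). Cluster based inference for extremes of time series. \emph{Stochastic Process. Appl.} 142, 1--33.

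\bibitem[Drees and Kne\v{z}evi\'c(2020)]{DK20}
Drees, H. and M. Kne\v{z}evi\'c (2020). Peak-over-threshold estimators for spectral tail processes: random vs deterministic thresholds. \emph{Extremes} 23, 465--491.

\bibitem[Drees and Rootz\'en(2010)]{DR10}
Drees, H. and H. Rootz\'en (2010). Limit theorems for empirical processes of cluster functionals. \emph{Ann. Statist.} 38, 2145--2186.

\bibitem[Drees et~al.(2015)]{DSW15}
Drees, H., J. Segers and M. Warcho\l{} (2015). Statistics for tail processes of Markov chains. \emph{Extremes} 18, 369--402. Numbering as in arXiv:1405.7721.

\bibitem[Eberlein(1984)]{Eberlein84}
Eberlein, E. (1984). Weak convergence of partial sums of absolutely regular sequences. \emph{Statist. Probab. Lett.} 2, 291--293.

\bibitem[Einmahl and Segers(2009)]{ES09}
Einmahl, J.~H.~J. and J. Segers (2009). Maximum empirical likelihood estimation of the spectral measure of an extreme-value distribution. \emph{Ann. Statist.} 37, 2953--2989.

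\bibitem[Goldie(1991)]{Goldie91}
Goldie, C.~M. (1991). Implicit renewal theory and tails of solutions of random equations. \emph{Ann. Appl. Probab.} 1, 126--166.

\bibitem[Greenwood and Wefelmeyer(1995)]{GW95}
Greenwood, P.~E. and W. Wefelmeyer (1995). Efficiency of empirical estimators for Markov chains. \emph{Ann. Statist.} 23, 132--143.

\bibitem[Jan{\ss}en and Segers(2014)]{JS14}
Jan{\ss}en, A. and J. Segers (2014). Markov tail chains. \emph{J. Appl. Probab.} 51, 1133--1153.

\bibitem[Kesten(1973)]{Kesten73}
Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.} 131, 207--248.

\bibitem[Lasota and Yorke(1973)]{LY73}
Lasota, A. and J.~A. Yorke (1973). On the existence of invariant measures for piecewise monotonic transformations. \emph{Trans. Amer. Math. Soc.} 186, 481--488.

\bibitem[M\"uller et~al.(2001)]{MSW01}
M\"uller, U.~U., A. Schick and W. Wefelmeyer (2001). Improved estimators for constrained Markov chain models. \emph{Statist. Probab. Lett.} 54, 427--435.

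\bibitem[Penev et~al.(2004)]{PPSW04}
Penev, S., H. Peng, A. Schick and W. Wefelmeyer (2004). Efficient estimators for functionals of Markov chains with parametric marginals. \emph{Statist. Probab. Lett.} 66, 335--345.

\bibitem[Smith(1992)]{Smith92}
Smith, R.~L. (1992). The extremal index for a Markov chain. \emph{J. Appl. Probab.} 29, 37--45.

\bibitem[Sueishi(2026)]{Sueishi26}
Sueishi, N. (2026). Semiparametric efficiency bounds for moment restriction models with time series observations. arXiv:2612.30007.

\bibitem[van~der Vaart and Wellner(1996)]{vdVW96}
van~der Vaart, A.~W. and J.~A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. New York: Springer.

\end{thebibliography}

\end{document}
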